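# Which Causal DAGs Can Be Summarized?

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary of a causal DAG groups its variables into a few clusters, and should still support the inferences that the DAG supports. We determine when summaries of bounded size can do this. Suppose that the skeleton of the DAG has no $K_t$ minor, and that a query consists of $s$ variables drawn independently from given distributions. We construct a summary with $C_t(s/\varepsilon)^{O(t^2)}$ clusters, however large the DAG is. It is a mixed graph whose edges are annotated with mediators. It is sound on every query, and with probability $1-\varepsilon$ it returns the exact latent projection on the query variables. It then retains all $d$-separations among them and all effects identifiable from their distribution.

Conversely, for a subgraph-closed class of skeletons that excludes no minor, no bounded number of clusters suffices, even for unsound answers to two-variable queries. For ordinary $k$-node summary DAGs of $n$-node minor-free DAGs, we give an algorithm that adds $O_t(n^2/k)$ edges. This is a constant-factor approximation when $k$ is at most a small constant fraction of $n$.

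## 1 Introduction

A causal DAG records the assumptions behind a causal analysis, and somebody has to check them. With thousands of variables this is not feasible. Zeng, Cafarella, Kenig, Markakis, Youngmann and Salimi [1] therefore proposed contracting the DAG to $k$ nodes while keeping as much causal information as possible. They showed that inference on such a summary is sound, and gave a greedy heuristic for finding one.

Soundness does not make a summary useful: the one-node summary is sound. The premise of the approach is that a summary can be both small and informative. To our knowledge, no existing method guarantees both. The heuristic of [1] controls the size but not the loss, while identifiability-preserving clusterings [3, 4, 5] control the loss but not the size. In fact, the premise can fail on the simplest input.

**Example 1.** Consider a pipeline $V_1\to V_2\to\dots\to V_n$. For all $i<j<l$, it implies that $V_i$ and $V_l$ are independent given $V_j$. The clusters of a summary DAG are intervals of the pipeline. If $V_j$ shares its cluster with another variable, the summary allows a path around $V_j$. A summary with $k$ nodes therefore keeps only an $O(k/n)$ fraction of these statements. ∎

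The summary cannot say that all influence passes through *every* member of a cluster. We allow it to say so.

**Example 2.** Keep $m$ evenly spaced variables of the pipeline, including both ends, as singleton *landmarks*. Make each gap between them a cluster. On the edge joining two consecutive landmarks, record that every member of the gap mediates it. This summary has at most $2m-1$ clusters, and it determines the causal structure on any variables that lie in distinct clusters. ∎

We show that this one kind of annotation is enough for every DAG whose skeleton excludes a fixed minor. This covers DAGs of bounded treewidth, such as polytrees and dynamic Bayesian networks with bounded slices and lags, as well as planar spatial models. Our contributions are the following.

**Constant-Size Summaries.** For $K_t$-minor-free DAGs and queries on $s$ independently drawn variables, $C_t(s/\varepsilon)^{O(t^2)}$ clusters give answers that are always sound, and exact with probability $1-\varepsilon$ (Theorem 3.2). For fixed $t$, a randomized polynomial-time construction loses only a polylogarithmic factor in size.

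**Mediation in Arbitrary DAGs.** In every DAG, blocking paths with random variables can, with high probability, be reduced to conditions on a bounded set of landmarks (Section 4).

**A Regularity Lemma.** Ancestry and confounding in minor-free DAGs admit polynomial-size partitions with one-sided error (Section 5).

**A Dichotomy.** Among subgraph-closed classes of skeletons, bounded summaries exist for all such query distributions exactly when the class excludes a minor. The dependence on $t$ must be exponential (Section 7).

**Guarantees for Ordinary Summary DAGs.** On minor-free DAGs with $k$ at most a small constant fraction of $n$, we approximate the added-edge objective of [1] within a constant factor (Section 8).

All proofs are in Appendix A.

## 2 Background

Let $G$ be a DAG on a set $V$ of $n$ nodes, with a fixed topological order $<$. The sets $\mathrm{An}(x)$ and $\mathrm{De}(x)$ of ancestors and descendants include $x$. A single node counts as a directed path.

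**Summary DAGs.** A *summary DAG* [1] is an acyclic quotient of $G$ by a partition into clusters. Its *canonical DAG* has an edge $x\to y$ whenever the summary has an edge from the cluster of $x$ to that of $y$, and whenever $x<y$ share a cluster. Its edges outside $G$ are the *added edges*.

**Routes and Latent Projections.** Let $x\ne y$. There are two kinds of *route* from $x$ to $y$.

- A *directed route* is a directed path from $x$ to $y$. This path is its only *side*.
- A *bidirected route* has two sides, which are directed paths from a common node, the *top*. One ends at $x$ and avoids $y$. The other ends at $y$ and avoids $x$. The sides may overlap.

The *interior* of a route consists of its nodes other than $x$ and $y$.

For $Q\subseteq V$, the *latent projection* $G\langle Q\rangle$ has an edge $x\to y$, or $x\leftrightarrow y$, when there is a route of that kind whose interior avoids $Q$. It determines the $d$-separations among the variables of $Q$, and which effects among them are identifiable from the distribution of $Q$ [7, 8, 9].

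**Minors.** A graph has a $K_t$ *minor* if it contains $t$ disjoint, connected, pairwise adjacent node sets. A DAG is $K_t$*-minor-free* if its skeleton has no such minor. We assume $t\ge4$ throughout. There is an integer $d=O(t\sqrt{\log t})$ such that every $K_t$-minor-free graph has a node of degree at most $d$ [10]. Such a graph on $r$ nodes has at most $dr$ edges. We write $C_t$ for constants that depend only on $t$.

**Set Systems.** The *traces* of a set family on $S$ are the intersections of its members with $S$. The family *shatters* $S$ if every subset is a trace. By the Sauer–Shelah lemma, a family that shatters no $t$ points has at most $(r+1)^t$ traces on $r$ points. Suppose that a family shatters no $D$ points. Then, for any probability measure, a random sample of size $O_D(\delta^{-2})$ meets every member of measure greater than $\delta$, with probability at least $1/2$ [11]. A set that meets all these members is a $\delta$*-net*.

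**Separators.** We use the following theorem. It was stated by Lee [12]; we rely on the proof of Davies, Rzążewski, Spalding-Jamieson and Walczak [13], who repaired the result by a different argument.

**Theorem 2.1** ([13]). *For every $t$ there is a constant $c_t$ with the following property. If an intersection graph of connected node sets in a $K_t$-minor-free graph has $m$ edges, then deleting at most $c_t\sqrt m$ of its vertices leaves components that each contain at most two thirds of its vertices.*

## 3 Problem Formulation

### 3.1 Mediated Summaries

Fix a set $L\subseteq V$ of *landmarks*. A *link* is a route whose interior avoids $L$.

**Definition 1 (Mediated summary).** Let $f$ map each node to its cluster in a partition of $V$ in which every landmark is a singleton. The *mediated summary* $H$ is the following mixed graph on the clusters.

- It has an edge $A\to B$, or $A\leftrightarrow B$, if there is a link of that kind from a member of $A$ to a member of $B$. The edge *represents* all such links.
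- Each edge $e$ carries a set $\mathrm{med}(e)$ of clusters. A cluster belongs to $\mathrm{med}(e)$ if all its members lie in the interior of every link that $e$ represents.

Loops and directed cycles are allowed in $H$.

**Definition 2 (Answer to a query).** For $Q\subseteq V$, form a mixed graph $H_Q$ on $L\cup Q$. First discard every edge $e$ of $H$ such that $f(z)\in\mathrm{med}(e)$ for some $z\in Q$. Then join distinct nodes $x,y$ by the remaining edges between $f(x)$ and $f(y)$.

Consider walks in $H_Q$ whose inner nodes all lie in $L\setminus Q$. For distinct $x,y\in Q$, the *answer* $H\langle Q\rangle$ has

- the edge $x\to y$ if there is such a walk $x\to\dots\to y$;
- the edge $x\leftrightarrow y$ if there is such a walk $x\leftarrow\dots\leftarrow a\to\dots\to y$ with $a$ an inner node, or such a walk $x\leftarrow\dots\leftarrow a\leftrightarrow b\to\dots\to y$, where $a=x$ and $b=y$ are allowed.

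The answer depends only on $H$ and on the clusters of the query variables. As in [1], a summary stands for a set of possible DAGs. A DAG $G'$ on $V$ is *compatible* with $H$ if each of its links has a corresponding edge $e$ in $H$, and contains in its interior every cluster of $\mathrm{med}(e)$. In particular, $G$ is compatible with $H$.

**Theorem 3.1 (Soundness).** *For every compatible DAG $G'$ and every $Q\subseteq V$, each edge of $G'\langle Q\rangle$ is an edge of $H\langle Q\rangle$.*

Causal conclusions rest on missing edges. A conclusion drawn from the summary is therefore valid even if $G$ is misspecified, provided that the true DAG is compatible with $H$.

### 3.2 The Summarization Problem

A *workload of order $s$* consists of independent random nodes $X_1,\dots,X_s$ with arbitrary distributions, where $s\ge2$. Its query is $Q=\{X_1,\dots,X_s\}$. For instance, $X_1$ may range over treatments and $X_2$ over outcomes, while $X_3$ is a fixed covariate. Unobserved variables are nodes that the workload never picks.

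We write $\mu$ for the average of the $s$ distributions. Thus $\Pr[X_i\in S]\le s\mu(S)$ for every $S$. A summary is $\varepsilon$*-exact* if
$$\Pr\big[H\langle Q\rangle=G\langle Q\rangle\big]\ge1-\varepsilon .$$

**Problem 1.** Given a DAG, a workload and $\varepsilon$, find an $\varepsilon$-exact summary whose number of clusters does not depend on $n$.

**Theorem 3.2 (Main theorem).** *For every $K_t$-minor-free DAG, every workload of order $s$, and every $0<\varepsilon\le1/2$, there is an $\varepsilon$-exact mediated summary with at most*
$$C_t\,(s/\varepsilon)^{O(t^2)}$$
*clusters. For fixed $t$ and explicitly given distributions, one with $C_t\,(s\log n/\varepsilon)^{O(t^2)}$ clusters can be computed in expected time polynomial in the input size and $1/\varepsilon$.*

## 4 Mediation as Landmark Avoidance

This section applies to every DAG.

For $u\in\mathrm{An}(v)$, the *segment* $M(u,v)$ is the set of nodes that lie on every directed path from $u$ to $v$, including $u$ and $v$. A *bracket* for a node $z$ is a set $\{u_z,v_z\}$ of landmarks with $z\in M(u_z,v_z)$. A directed path that contains the bracket must contain $z$.

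**Lemma 4.1.** *For every probability measure $\mu$ on $V$ and $0<\eta<1$, there are a set $L$ of at most $3/\eta^2$ landmarks and a choice of brackets for some of the nodes such that:*

1. *each $z\in L$ has the bracket $\{z\}$;*
2. *in each segment $M$, the nodes that have no bracket, or whose bracket is not contained in $M$, have total weight at most $3\eta$.*

A route *respects* a collection of node sets if none of its sides contains one of these sets entirely. A family of routes *captures* $z$ if $z$ has a bracket and every route in the family has a side containing that bracket.

**Lemma 4.2.** *Take the brackets of Lemma 4.1. Fix two nodes, a kind of route, and a collection of sets whose union has at most $r$ nodes. Suppose that the family $\mathcal R$ of routes of that kind between the two nodes that respect the collection is nonempty. Then the nodes that lie on every route of $\mathcal R$, but are not captured by $\mathcal R$, have weight at most $3\eta(4r+11)$.*

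Several query variables may block a family of routes jointly, although none does so alone. Replacing them by their brackets one at a time handles this case.

**Theorem 4.3.** *Apply Lemma 4.1 to the measure $\mu$ of a workload of order $s$. With probability $1-O(s^5\eta)$, the following holds for all distinct $x,y\in Q$ and both kinds of route. If some route from $x$ to $y$ respects the brackets of the nodes in $Q\setminus\{x,y\}$, then $G\langle Q\rangle$ has the corresponding edge.*

## 5 Regularity for Ancestry and Confounding

It remains to summarize links that join two query variables directly. Let $\mathrm{Conf}(x)$ be the set of nodes $y\notin\mathrm{An}(x)$ that can be reached from a proper ancestor of $x$ by a directed path avoiding $x$. This set is closed under taking descendants. Define
$$R_\to=\{(x,y):x<y,\ y\in\mathrm{De}(x)\},\qquad R_\leftrightarrow=\{(x,y):x<y,\ y\in\mathrm{Conf}(x)\}.$$
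For $x<y$, these relations say that a directed, respectively bidirected, route from $x$ to $y$ exists.

Let $g$ map each node to its class in a partition, and let $R$ be one of the two relations. A pair $(x,y)\notin R$ with $x\ne y$ is *resolved* if $g(x)\neq g(y)$ and $g(x)\times g(y)$ contains no pair of $R$. Otherwise it is *unresolved*.

**Theorem 5.1.** *Let $G$ be a $K_t$-minor-free DAG, and let $\mu$ be a measure on $V$ of total weight at most $1$. For $R\in\{R_\to,R_\leftrightarrow\}$ and $0<\gamma\le1/2$, there is a partition with $C_t\gamma^{-O(t^2)}$ classes whose unresolved pairs have $\mu\times\mu$-weight at most $\gamma$.*

**Proof Intuition.** The first ingredient is a bound on traces.

**Lemma 5.2.** *In a $K_t$-minor-free DAG, each of the families $\{\mathrm{De}(x)\}_x$, $\{\mathrm{An}(x)\}_x$, $\{\mathrm{Conf}(x)\}_x$ and $\{\{x:y\in\mathrm{Conf}(x)\}\}_y$ has at most $(r+1)^{4t}$ traces on any $r$ nodes.*

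This gives a partition in which most pairs of classes are almost full or almost empty. Almost empty is not enough, since a single stray pair forces an edge into a sound summary. We show that any directed path meets stray routes for only a small weight of endpoints. Theorem 2.1 then separates the stray routes of all class pairs at once.

## 6 The Construction

The *profile* of a node $x\notin S$ on a set $S$ lists the edges between $x$ and $S$ in $G\langle S\cup\{x\}\rangle$. Let $c>0$ be a sufficiently small absolute constant.

**Algorithm 1.**

1. Apply Lemma 4.1 with $\eta=c\varepsilon/s^5$. This gives the landmarks $L$ and the *first brackets*. Put $\ell=|L|+1$.
2. Apply Lemma 4.1 again with $\eta'=c\varepsilon/(s\ell)^3$. This gives a set $L_2$ and the *second brackets*. Put $L'=L\cup L_2$.
3. Apply Theorem 5.1 to both relations of the DAG $G-L$, with $\gamma=c\varepsilon/s^4$.
4. Make each node of $L'$ a singleton. Put two other nodes in the same cluster if they have
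   - the same position relative to $L'$ in the order $<$,
   - the same first bracket and the same second bracket, or lack of one,
   - the same profile on $L$ and the same profile on $L'$, and
   - the same class in both partitions of step 3.
5. Return the mediated summary with these clusters and with landmark set $L$.

The second brackets are needed because a query variable $x$ has two roles. It is an end of a potential edge $x\leftrightarrow y$, and it also blocks the side of the route that leads to $y$. Theorem 4.3 covers blocking by the *other* query variables only.

## 7 Clique Minors Are the Only Obstruction

Our lower bounds do not depend on the format of the summary. A *$k$-label summary* is any map $f$ from $V$ to $k$ labels, together with any rule that predicts from $(f(x),f(y))$ whether $x\to y$ is an edge of $G\langle\{x,y\}\rangle$. It need not be sound. A mediated summary with $k$ clusters is one example.

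**Theorem 7.1.**

1. *Let $t$ be sufficiently large, and let $S$ be any graph with a $K_t$ minor. There are a DAG whose skeleton is a subgraph of $S$ and a workload of order $2$ on which every summary with at most $t/12$ labels errs with probability greater than $1/3$.*
2. *There are a $K_t$-minor-free DAG and a workload of order $2$ on which error probability at most $1/8$ requires at least $\frac12e^{(t-2)/8}$ labels.*

Theorems 3.2 and 7.1 immediately give the following.

**Corollary 7.2 (Dichotomy).** *For a class $\mathcal C$ of undirected graphs closed under subgraphs, the following are equivalent.*

1. *Some $K_t$ is not a minor of any graph in $\mathcal C$.*
2. *Every DAG with skeleton in $\mathcal C$ has, for every workload of order $s$ and every $0<\varepsilon\le 1/2$, an $\varepsilon$-exact mediated summary of size polynomial in $s/\varepsilon$. The polynomial depends only on $\mathcal C$.*
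3. *For some $k$, every such DAG has, for every workload of order $2$, a $k$-label summary with error probability at most $1/3$.*

In particular, sparsity is not enough, since graphs of maximum degree three contain arbitrarily large clique minors.

## 8 Guarantees for Ordinary Summary DAGs

We return to the format of [1], which requires acyclicity and has no annotations.

**Theorem 8.1.** *Given a $K_t$-minor-free DAG and $1\le k\le n$, one can compute in polynomial time a summary DAG with at most $k$ nodes whose canonical DAG has $O(d^4n^2/k)$ edges. If $k\le n/(4d+2)$, its number of added edges is within a factor $O(d^4)$ of the minimum.*

**Theorem 8.2.** *For all $t$ and $\varepsilon>0$ there is a $k$ such that every $K_t$-minor-free DAG $G$ has a summary DAG with at most $k$ nodes and the following property. For all but $\varepsilon n^2$ pairs $(x,y)$, the canonical DAG agrees with $G$ on whether $x$ is a parent of $y$, whether $x$ is an ancestor of $y$, and whether $x$ and $y$ are $d$-separated by the empty set.*

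By Example 1, Theorem 8.2 does not extend to triples with one conditioning variable.

## 9 Related Work

**Summary Causal DAGs.** The summarization problem, canonical DAGs and the added-edge objective come from [1]. Anand et al. [2] developed identification in cluster DAGs for a given partition. Transit clusters [3], coherent clusters [4] and conduits [5] preserve identifiability under graphical conditions, but do not come with a bound on the size of the resulting graph. Madaleno et al. [6] learn coarsenings from interventional data.

**Regularity Lemmas.** Regularity lemmas for posets [14] and for bounded VC dimension [15] permit stray pairs, and so do not by themselves give informative sound summaries. Fully homogeneous partitions are known for distal structures [16] and for pseudo-segments [17]. Theorem 5.1 follows the spirit of the latter work, which also combines packing arguments with separators. Mählmann et al. [18] show that minor exclusion is the dividing line for a logic with undirected connectivity predicates.

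**Minor-Free Graphs.** Bounding VC dimension by constructing a minor goes back to Chepoi, Estellon and Vaxès [19]. The reachability part of Lemma 5.2 is due to Le and Wulff-Nilsen [20]; we extend the method to confounding. Our packing argument is Dudley's [21], and the sampling in Lemma A.2 follows Clarkson and Shor [22]. The treatment of fragments in Theorem 8.1 is a standard device in sparse graphs [23]. Minor-free graphs have bounded twin-width [24], but the corresponding contractions need not preserve acyclicity.

## 10 Conclusions & Limitations

For subgraph-closed classes of skeletons, causal DAGs have bounded, nearly exact summaries for all workloads precisely when a minor is excluded. The only annotation needed is complete mediation.

The constants in Theorem 3.2 are far from practical, and we report no experiments. For fixed $s$ and $\varepsilon$, we have not determined the optimal dependence on $t$.

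Exactness concerns the variables in the query. It does not cover effects whose identification needs further covariates, chosen after the treatment is known.

Some restriction on the workload, such as independence, is unavoidable. In Example 1, a sound answer computed from cluster labels can be exact on $\{V_i,V_{i+1}\}$ only if $V_i$ is the last member of its cluster. With $k$ clusters, this happens for at most $k$ values of $i$.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** Take a route of $G'$ between two nodes of $Q$ whose interior avoids $Q$. If it is bidirected, restart both sides at their last common node, so that they share only the top.

Cut the route at its landmarks. The pieces are links between nodes of $L\cup Q$, and their interiors avoid $Q$. By compatibility, the corresponding edges of $H$ exist and are not discarded. They form a walk of the type required in Definition 2. ∎

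Theorem 3.2 is proved in Section A.4.

### A.2 Proofs for Section 4

Let $a\le b$ belong to $M(u,v)$. Every path from $u$ to $v$ contains a path from $a$ to $b$, which can be replaced by any other such path. Hence
$$M(a,b)=\{z\in M(u,v):a\le z\le b\}.$$
In particular, the intersection of two segments is an interval of each.

**Proof of Lemma 4.1.** While some segment has uncovered weight greater than $\eta$, choose it and mark its nodes as covered. This gives fewer than $1/\eta$ segments $M_i$. Let $N_i\subseteq M_i$ be the set of nodes first covered by $M_i$.

Select both ends of each $M_i$. Also scan $M_i$ in order, and select the current node whenever the weight of $N_i$ accumulated since the last selection, including the current node, exceeds $\eta^2$. Let $L$ consist of all selected nodes. Then $|L|\le2/\eta+1/\eta^2\le 3/\eta^2$. Each gap between consecutive selections on $M_i$ contains $N_i$-weight at most $\eta^2$. The bracket of $z\in N_i\setminus L$ is the pair of selections bounding its gap.

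Let $M$ be any segment. Its uncovered weight is at most $\eta$. Suppose that $z\in M\cap N_i$ has a bracket not contained in $M$. Then the gap of $z$ contains an end of the interval $M\cap M_i$. There are at most two such gaps for each $i$. The total weight is therefore at most $\eta+2\eta^2/\eta=3\eta$. ∎

**Proof of Lemma 4.2.** Let $x,y$ be the two ends, and let $K$ be the set of nodes that lie on every route of $\mathcal R$. We cover $K$ by $4r+11$ segments, each of which is contained in a side of every route of $\mathcal R$. Lemma 4.1 then gives the bound.

Let $K_y$ be the set of nodes that lie, in every route, on the side ending at $y$. For bidirected routes, define $K_x$ likewise.

At most one node of $K$ lies outside $K_x\cup K_y$. Indeed, such a node $z$ lies on the $x$-side of one route and on the $y$-side of another. The final parts of these two sides form a route of $\mathcal R$ with top $z$. Thus $z$ is the first node of $K$ in the order $<$. We cover it by $M(z,z)$.

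Call $x$, $y$ and the nodes of the given sets *special*. They cut the order $<$ into at most $r+2$ single nodes and $r+3$ intervals without special nodes. Let $I$ be such an interval, and let $a$ and $b$ be the first and last nodes of $K_y\cap I$.

Every $y$-side contains a path from $a$ to $b$, so $M(a,b)\subseteq K_y\cap I$. Conversely, any path from $a$ to $b$ can be substituted into a $y$-side without changing its special nodes. The result is again a route of $\mathcal R$, so that path contains $K_y\cap I$. Hence $K_y\cap I=M(a,b)$.

Thus $K_y$ is a union of at most $2r+5$ segments, and so is $K_x$. ∎

**Proof of Theorem 4.3.** Fix a kind of route and indices $i\ne j$. Write $x=X_i$ and $y=X_j$, and assume $x\neq y$. Each other index $h$ imposes a constraint in one of two modes.

- In *node mode*, a route must respect $\{X_h\}$.
- In *bracket mode*, it must respect the bracket of $X_h$, if there is one.

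If $X_h\in\{x,y\}$, neither mode imposes a constraint.

If the conclusion fails, there is no route when all indices are in node mode, but there is one when all are in bracket mode. Switch the indices one at a time in a fixed order. At some index $h$, a route first appears.

Let $\mathcal R$ be the family of routes satisfying the constraints of the other indices at that moment. Then $\mathcal R$ is nonempty, $X_h$ lies on all its routes, and $\mathcal R$ does not capture $X_h$. For fixed $h$, the family $\mathcal R$ is independent of $X_h$. Lemma 4.2 with $r=2s$ bounds the probability of this event by $s\cdot3\eta(8s+11)$. Now sum over $i$, $j$, $h$ and the two kinds. ∎

### A.3 Proofs for Section 5

Let $y\in\mathrm{Conf}(x)$. On a path to $y$ as in the definition, take the last node $w\in\mathrm{An}(x)$. Then $w\ne x$, and all later nodes lie in $\mathrm{Conf}(x)$. We call the part from $w$ to $y$ a *right path*, and a directed path from $w$ to $x$ a *left path*. Together they form a *witness* for $(x,y)$, with top $w$. A witness for a pair of $R_\to$ is a directed path from $x$ to $y$.

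**Proof of Lemma 5.2.** We use two observations.

**(M)** Suppose that some nodes are coloured by subsets of $[t]$. Suppose that, for each $i$, the nodes of colour $\{i\}$ form a nonempty connected set $B_i$. Suppose also that any two sets $B_i,B_j$ are joined in the skeleton by a walk using only the colours $\{i\}$, $\{j\}$ and $\{i,j\}$. Then there is a $K_t$ minor. Indeed, a shortest such walk has only the colour $\{i,j\}$ in its interior, so these interiors are disjoint.

**(N)** Suppose that $x\neq x'$ have a common ancestor, $x'\notin\mathrm{Conf}(x)$ and $x\notin\mathrm{Conf}(x')$. Then one of $\mathrm{Conf}(x)$ and $\mathrm{Conf}(x')$ contains the other.

To see this, note that the hypotheses force one node to be an ancestor of the other, say $x\in\mathrm{An}(x')$. The set $\mathrm{Conf}(x)$ is closed under descendants, so it contains no ancestor of $x'$. A right path for $y\in\mathrm{Conf}(x)$ therefore shows that $y\in\mathrm{Conf}(x')$.

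In each case below, we suppose that $s_1,\dots,s_t$ are shattered and apply (M). Put $\tau(v)=\{i:s_i\in\mathrm{De}(v)\}$.

*Descendants and ancestors.* Colour $v$ by $\tau(v)$. A node of colour $\{i\}$ exists, and each such node reaches $s_i$ through nodes of colour $\{i\}$. A node of colour $\{i,j\}$ supplies the walk between $s_i$ and $s_j$. So the sets $\mathrm{De}(x)$ shatter no $t$ points. Reversing the edges gives the same for $\mathrm{An}(x)$.

*Common ancestors.* Let $\mathrm{Dep}(v)$ be the set of nodes that share an ancestor with $v$. Its trace is indexed by $\sigma(v)=\bigcup_{w\in\mathrm{An}(v)}\tau(w)$. Colour $v$ by $\tau(v)$ if this is nonempty, and by $\sigma(v)$ otherwise.

If $w\in\mathrm{An}(v)$ and $i\in\tau(w)$, then every node on a path from $w$ to $v$ or to $s_i$ has a nonempty colour contained in $\sigma(v)$. Hence a node with $\sigma(v)=\{i\}$ is joined to $s_i$ in colour $\{i\}$, as is a node with $\tau(v)=\{i\}$. A node with $\sigma(v)=\{i,j\}$ supplies the walk. So the sets $\mathrm{Dep}(v)$ shatter no $t$ points.

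*Reduction for confounding.* If $y$ is not a proper descendant of $x$, then $y\in\mathrm{Conf}(x)$ exactly when $y\in\mathrm{Dep}(x)\setminus\mathrm{An}(x)$. Fix the traces of $\mathrm{An}$, $\mathrm{De}$ and $\mathrm{Dep}$ at the varying node, in one of at most $(r+1)^{3t}$ ways. It remains to exclude shattering of $t$ points in the following two situations.

*The sets $\mathrm{Conf}(x)$, where $x$ is a proper ancestor of all the $s_i$.* Each singleton is a trace, so $\tau(s_i)=\{i\}$. For each two-element set $e\subseteq[t]$, choose $x_e$ with trace $e$. We have $\tau\subseteq e$ on $\mathrm{Conf}(x_e)$, and $\tau=[t]$ on $\mathrm{An}(x_e)$.

Thus no $x_{e'}$ belongs to $\mathrm{Conf}(x_e)$. The sets $\mathrm{Conf}(x_e)$ are pairwise incomparable, so by (N) the sets $\mathrm{An}(x_e)$ are pairwise disjoint. Colour $\mathrm{An}(x_e)$ by $e$, and all other nodes by $\tau$. For $e=\{i,j\}$, the witnesses for $(x_e,s_i)$ and $(x_e,s_j)$ supply the walk.

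*The sets $\{x:y\in\mathrm{Conf}(x)\}$, where $y$ is a proper descendant of all the $s_i$.* Some such $y$ has the empty trace. Hence no $\mathrm{An}(s_j)$ meets any $\mathrm{Conf}(s_i)$. The sets $\mathrm{Conf}(s_i)$ are pairwise incomparable, so by (N) the sets $\mathrm{An}(s_i)$ are pairwise disjoint.

Colour $\mathrm{An}(s_i)$ by $\{i\}$, and any other node $v$ by $\{i:v\in\mathrm{Conf}(s_i)\}$. On a witness for $(s_i,v)$, every colour contains $i$ and is contained in the colour of $v$. This gives both the connectivity and the walks required by (M). ∎

**Lemma A.1.** *Let $R\in\{R_\to,R_\leftrightarrow\}$. Let $(x_a,y_a)\in R$ for $a=1,\dots,5$, with $x_a<y_b$ for all $a,b$. If a directed path $P$ meets a witness of each pair, then $(x_a,y_b)\in R$ for some $a\ne b$.*

**Proof.** For $R_\to$, if $P$ meets witness $a$ no later than witness $b$, then $x_a$ reaches $y_b$.

For $R_\leftrightarrow$, suppose that the conclusion fails. Then the $x_a$ are distinct. If $P$ met two right paths after their tops, say that of $a$ no later than that of $b$, then $y_b$ would be a descendant of a node in $\mathrm{Conf}(x_a)$. So $P$ meets at least four left paths. Number them $1,\dots,4$ in the order in which they are met, and let $w_a$ be their tops.

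For $a<b$ we have $w_a\in\mathrm{An}(x_b)$. Since $y_a>x_b$ and $y_a\notin\mathrm{Conf}(x_b)$, the right path of $a$ must contain $x_b$.

Choose $b\in\{3,4\}$ with $x_b\ne w_1$. Then $x_b$ lies after the top on the right path of $1$, so $x_b\in\mathrm{Conf}(x_1)$. It also lies on the right path of $2$. Hence $y_2\in\mathrm{Conf}(x_1)$, a contradiction. ∎

**Lemma A.2.** *Let $0<\gamma\le1/2$ and $\beta=\gamma^6/C_t$, with $C_t$ sufficiently large. In a $K_t$-minor-free DAG, let some nodes $y$ have regions $U_y\ni y$, with weights $\mu(y)$ of total at most $1$. Suppose that:*

1. *each node of $U_y$ is joined to $y$ by a skeleton path inside $U_y$ that is covered by two directed paths;*
2. *each directed path meets regions of total weight at most $\beta$.*

*Then, after discarding regions of total weight at most $\gamma$, the others can be divided into $O(1/\gamma)$ groups, each of weight at most $3\gamma$, so that regions in different groups are disjoint.*

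**Proof.** Let $p$ be the $\mu\times\mu$-weight of the pairs of regions that intersect. We first show that $p=O(d\beta)$.

Call an intersecting pair *proper* if $y\notin U_{y'}$ and $y'\notin U_y$. Proper pairs have weight at least $p-2\beta$. For each proper pair, fix a skeleton path from $y$ to $y'$ that is covered by four directed paths. Choose it to consist of a nonempty initial part in $U_y$, followed by a nonempty final part in $U_{y'}$.

Draw $m=\lfloor1/(8\beta)\rfloor$ regions independently from $\mu$, with any missing probability giving the empty region. Call a pair of draws *clean* if it is proper and its path meets no third draw. A given pair is clean with probability at least $(p-2\beta)/2$, because $4m\beta\le1/2$.

For each draw, take the union of its parts over all its clean pairs. These unions are connected. They are also disjoint: a node shared by two of them lies in both regions, so both parts come from the path of that very pair, whose two parts are disjoint. The clean pairs are therefore the edges of a minor with at most $m$ nodes. Taking expectations gives $\binom m2(p-2\beta)/2\le dm$, and so $p=O(d\beta)$.

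Put $N=\lceil n/\beta\rceil$, and take $\lceil N\mu(y)\rceil$ copies of each $U_y$. The intersection graph of the copies has at most $2N$ vertices and at most $pN^2+2nN+n^2=O(d\beta N^2)$ edges.

Apply Theorem 2.1 repeatedly to the components with more than $\gamma N$ vertices. There are $O(\log(1/\gamma))$ rounds, each with at most $2/\gamma$ such components. In total we remove $O(\gamma^{-2}c_t\sqrt{d\beta}\,N)\le\gamma N$ copies.

Discard the regions with no surviving copy; they have weight at most $\gamma$. The surviving copies of any other region lie in a single component. The regions of a component have weight at most $2\gamma$, counting their removed copies. Pack the components greedily into groups. ∎

**Proof of Theorem 5.1.** We obtain unresolved weight at most $7\gamma$, which suffices after rescaling $\gamma$. By Lemma 5.2, both the rows and the columns of $R$ have at most $(r+1)^D$ traces on $r$ points, where $D=4t+1$. The extra factor accounts for the condition $x<y$.

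Take $\beta$ from Lemma A.2, and put $\delta=\beta/20$. Let $\nu=O_t(\delta^{-2})$ bound the size of $\delta$-nets for the rows, and put $\rho=\gamma/\nu$.

*Blocks.* Cut the order $<$ into $O(1/\gamma)$ intervals, called *slabs*, each of which is a single node or has weight at most $\gamma$. Define the distance between $y$ and $y'$ as the weight of the nodes $x$ that are related to exactly one of them.

Take a maximal set of centres at pairwise distance greater than $\rho$, and let $K$ be its size. With positive probability, $r=\lceil2\rho^{-1}\ln K\rceil$ random nodes distinguish all the centres. Thus $K\le(r+1)^D$, which gives $K\le(6D/\rho)^{2D}$. Assign each node to a centre within distance $\rho$, and split the resulting sets by slab. We obtain $C_t\gamma^{-O(t)}$ *blocks*, each of diameter at most $2\rho$.

In each block $B$ of positive weight, choose a $\delta$-net $N_B\subseteq B$ for the rows, with respect to $\mu$ conditioned on $B$. For other blocks, let $N_B=\emptyset$. Say that $x$ is *tied* to $B$ if $x$ is related to a node of $N_B$. If $x$ is not tied to $B$, then it is related to weight at most $\delta\mu(B)$ in $B$.

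*Stray pairs.* A pair $(x,y)\in R$ is *stray* if $x$ lies in an earlier slab than $y$ and is not tied to the block of $y$. Fix a witness for each stray pair. If there are stray pairs $(x,y)$ for a node $y$, let $U_y$ be the union of their witnesses. Condition 1 of Lemma A.2 holds.

To check condition 2, fix a directed path $P$ and a block $B$. Let $Y$ be the set of $y\in B$ whose regions meet $P$, and suppose that $\mu(Y)>0$. For each $y\in Y$, choose a stray pair $(x(y),y)$ whose witness meets $P$.

Draw $y_1,\dots,y_5$ independently from $\mu$ conditioned on $Y$. Every $x(y_a)$ precedes all of $B$. By Lemma A.1, one of the twenty events $(x(y_a),y_b)\in R$ with $a\ne b$ must occur. Each has probability at most $\delta\mu(B)/\mu(Y)$. Hence $\mu(Y)\le\beta\mu(B)$. Summing over the blocks gives condition 2, so Lemma A.2 applies.

*The partition.* Classify each node $v$ by

- its block;
- the set of blocks to which it is tied;
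- the status of $U_v$: undefined, discarded, or a member of a specified group;
- the group of the undiscarded regions that contain $v$, if there are any.

The second item is determined by a trace on $\bigcup_BN_B$. So there are $C_t\gamma^{-O(t^2)}$ classes.

Pairs of distinct nodes in the same slab have weight at most $\gamma$. Let $(x,y)$ be any other unresolved pair. There is a pair $(x',y')\in R$ in the same two classes. Let $B$ be the block of $y$ and $y'$.

If $x'$ is tied to $B$, then so is $x$. In this case $x$ is related to a node of $N_B$ but not to $y$. For fixed $y$, such nodes $x$ have weight at most $2\nu\rho=2\gamma$.

Otherwise $(x',y')$ is stray, so $x'\in U_{y'}$. Then either $U_y$ is discarded, or it belongs to the group recorded in the fourth item for $x$. These two cases have weight at most $\gamma$ and $3\gamma$. ∎

### A.4 Proofs for Section 6

**Proof of Theorem 3.2.** Let $H$ be the output of Algorithm 1.

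*Size.* We have $|L'|=(s/\varepsilon)^{O(1)}$. A profile on $S$ consists of three traces on $S$. These are the traces of $\mathrm{De}(x)$ and $\mathrm{Conf}(x)$ after deleting the edges out of $S$, and the trace of $\mathrm{An}(x)$ after deleting the edges into $S$. By Lemma 5.2 there are $(|S|+1)^{O(t)}$ profiles. Together with Theorem 5.1, this gives the claimed number of clusters.

*Good queries.* We require three events.

**(E1)** The conclusion of Theorem 4.3 holds for the first brackets.

**(E2)** No ordered pair of nodes in $Q\setminus L$ is unresolved in either partition of step 3.

**(E3)** Let $x,y\in Q$ be distinct, let $a\in L$, and let $b\in L\cup\{y\}$ with $b\ne a$. If links of a given kind from $a$ to $b$ exist and all contain $x$, then their family captures $x$ with respect to the second brackets.

Event (E1) fails with probability $O(s^5\eta)$, and (E2) fails with probability $O(s^4\gamma)$. For (E3), write $x=X_i$ and $y=X_j$. The links in question are the routes that respect the singletons of $L\setminus\{a,b\}$, and this family is independent of $X_i$. Lemma 4.2 and a union bound give failure probability $O(s^3\ell^3\eta')$.

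For small $c$, all three events hold with probability at least $1-\varepsilon$. We assume from now on that they hold.

**Claim 1.** *Every edge of $H_Q$ is realized by a link of $G$ of the same kind between the same two nodes.*

If both ends are landmarks, this is the definition of $H$. If exactly one is, it holds because the members of a cluster have the same profile on $L$. If neither is, the links are the routes of $G-L$, and the claim follows from (E2).

**Claim 2.** *Let $x<y$ be in $Q$, with $x\notin L$. Consider an edge of $H_Q$, of either kind, from $a\in L$ to $b\in L\cup\{y\}$, where $a<x$. Then it is realized by a link that avoids $x$.*

Suppose not, and let $e$ be the corresponding edge of $H$. By Claim 1 and (E3), the node $x$ has a second bracket, and every link of this kind from $a$ to $b$ has a side containing it. We show that the same holds for every link $T'$ that $e$ represents.

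This is immediate if $b\in L'$, since $b$ is then a singleton. Otherwise $b=y$, and $T'$ joins $a$ to some $y'\in f(y)$, which has the same profile on $L'$ as $y$. There are two cases.

- The side of $T'$ ending at $y'$ meets $L'$. Let $p$ be its last node in $L'$. Then $p\to y'$ is in the profile. Replace the part after $p$ by a path from $p$ to $y$ whose interior avoids $L'$.
- That side avoids $L'$. Then $T'$ is bidirected, and its top is not in $L'$. Let $p$ be the first node of $L'$ on the side ending at $a$. Then $p\leftrightarrow y'$ is in the profile. Replace this part of $T'$ by a bidirected route between $p$ and $y$ whose interior avoids $L'$, and keep the path from $p$ to $a$.

In both cases we obtain a link from $a$ to $y$; note that a side ending at $a$ avoids $y$, because $a<y$. Its sides contain the same nodes of $L'$ as the corresponding sides of $T'$. So a side of $T'$ contains the second bracket of $x$.

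All members of $f(x)$ have this bracket, so they all lie on $T'$. They lie in its interior, since $f(x)$ differs from $f(a)$ and $f(b)$. When $b=y\notin L$, this uses (E2) for the pair $(y,x)\notin R_\to$. Thus $f(x)\in\mathrm{med}(e)$, and $e$ was discarded. This contradiction proves Claim 2.

*Exactness.* Take an edge of $H\langle Q\rangle$ between $x$ and $y$, and a walk of $H_Q$ that produces it. By Claim 1, we can realize each edge of the walk by a link. For a directed walk, these links concatenate to a directed route.

For a bidirected edge, name the ends so that $x<y$. The links concatenate to two directed paths from a common top. The path ending at $x$ avoids $y$, because $x<y$. We must make the path ending at $y$ avoid $x$. This is automatic if $x\in L$. If $x\notin L$, consider the links that contribute to this path.

- A directed link starts at a landmark. If that landmark is later than $x$, the link avoids $x$. Otherwise we apply Claim 2.
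- For a link $a\leftrightarrow b$ with $a\ne x$, the landmark $a$ is an ancestor of $x$. We again apply Claim 2.
- For a link $x\leftrightarrow b$, the side ending at $b$ avoids $x$ by definition.

We have now built a route from $x$ to $y$ all of whose landmarks are nodes of the walk. We show that it respects the first bracket of every $z\in Q\setminus\{x,y\}$ that has one. If $z\in L$, this holds because $z$ is not a node of the walk.

Let $z\notin L$, and suppose that a side contains both $u_z$ and $v_z$. Between them, the side consists of directed links joining landmarks. One of these links, from $p$ to $q$, satisfies $p<z<q$. Any directed path from $p$ to $q$ can replace this link. Every such path therefore contains all nodes of $M(u_z,v_z)$ between $p$ and $q$.

By step 4, these nodes include all of $f(z)$. Hence $f(z)\in\mathrm{med}(p\to q)$, and this edge was discarded, a contradiction.

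By (E1), the edge between $x$ and $y$ belongs to $G\langle Q\rangle$. Theorem 3.1 gives the reverse inclusion.

*Running time.* Segments, profiles, witnesses, edges and mediators are computed by reachability tests with nodes or edges deleted. Centres are chosen greedily. Nets are sampled and then checked.

The only remaining step is finding the separators in Lemma A.2. By [25], a $3/4$-balanced separator within a factor $O(\log N)$ of the smallest $2/3$-balanced separator can be found in polynomial time. Taking $\beta=\gamma^8/(C_t\log^2n)$ absorbs this loss. The same count of classes then gives the second bound of the theorem. ∎

### A.5 Proofs for Section 7

**Proof of Theorem 7.1.** For part 1, put $r=\lfloor t/2\rfloor$, and take branch sets $A_1,\dots,A_r,B_1,\dots,B_r$ of the minor. Orient a spanning tree of $A_i$ away from a root $a_i$, and a spanning tree of $B_j$ towards a root $b_j$. For each pair $(i,j)$ independently, with probability $1/2$, include one edge directed from $A_i$ to $B_j$. Then $a_i$ reaches $b_j$ exactly when this edge is included.

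Let $X_1$ be uniform on the $a_i$, and $X_2$ uniform on the $b_j$. There are at most $k^{2r}2^{k^2}$ choices of labels for the roots together with a prediction rule. By Hoeffding's inequality, each choice has error at most $1/3$ with probability at most $e^{-r^2/18}$. For large $t$ we have $k\le t/12\le r/5$, and the product of these two quantities is less than $1$.

For part 2, put $r=t-2$. Take $r$ sinks and, for each subset of them, one source with exactly that set of children. The sinks cover all edges, so there is no $K_{r+2}$ minor. Let $X_1$ be a uniform source and $X_2$ a uniform sink.

Each label of a source predicts a vector in $\{0,1\}^r$. If the error probability is at most $1/8$, then at least half of all $2^r$ vectors lie within Hamming distance $r/4$ of a predicted vector. Each such ball contains at most $2^re^{-r/8}$ vectors. Hence $k\ge\frac12e^{r/8}$. ∎

### A.6 Proofs for Section 8

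**Proof of Theorem 8.1.** Fix an integer $1\le q\le n$, and put $\theta=n/q$. A set of variables is *light* if it has fewer than $\theta$ members, and *heavy* otherwise.

*Acyclic contractions.* While there is an edge between two light nodes that is the only directed path between them, contract it. This preserves acyclicity. The resulting DAG $D$ is a minor of $G$, and each of its nodes contains fewer than $2\theta$ variables.

List the heavy nodes of $D$ as $h_1,h_2,\dots$ in a topological order. The *level* of a light node is the largest $i$ such that $h_i$ is its ancestor, or $0$ if there is none.

Each edge on a longest directed path between two nodes is the only directed path between its own ends. So no such edge joins two light nodes. This has two consequences.

1. If $u\to v$ joins light nodes, a longest path from $u$ to $v$ contains a heavy node. Thus $v$ has a higher level than $u$.
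2. If $v$ has level $i\ge1$, its predecessor on a longest path from $h_i$ is heavy, and must be $h_i$. Thus $h_i\to v$ is an edge.

Every edge goes forward in the sequence: level $0$, $h_1$, level $1$, $h_2$, and so on. Therefore any merging within levels preserves acyclicity.

*Grouping.* Now ignore directions. Starting from the light nodes of $D$, merge two adjacent sets as long as both are light. Call the heavy sets, including the $h_i$, *hubs*; there are at most $q$. Call the remaining sets *fragments*; they are pairwise nonadjacent.

Start with the edgeless graph $J$ on the hubs, and process the fragments in turn. If a fragment has two neighbouring hubs that are not yet adjacent in $J$, add that edge and call the fragment *special*. The graph $J$ is a minor of $G$, so at most $dq$ fragments are special. The neighbours of any other fragment form a clique in $J$.

Order the hubs so that each has at most $d$ later neighbours in $J$. Classify the nonspecial fragments by their earliest neighbour, with one extra class for isolated fragments. Each class has at most $d+1$ neighbouring hubs in total. Pack each class into bins of fewer than $2\theta$ variables, with at most one light bin per class. This gives at most $2q+1$ bins.

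Call the hubs, special fragments and bins *parts*. There are $O(dq)$ parts. The hubs and special fragments form a minor of $G$, and each bin has at most $d+1$ neighbours. So there are $O(d^2q)$ adjacent pairs of parts.

*The summary.* Split each part other than the $h_i$ by level. The quotient is acyclic. By consequence 2, the number of levels in a part is at most one more than its number of neighbours. So there are at most $c'd^2q$ clusters, for an absolute constant $c'$.

Every edge of the canonical DAG lies inside a part or joins adjacent parts. There are thus $O(d^2q\theta^2)=O(d^2n^2/q)$ such edges. Take $q=\lfloor k/(c'd^2)\rfloor$, or use a single cluster if this is zero. The bound $O(d^4n^2/k)$ follows.

Finally, in any summary with at most $k$ clusters, the canonical DAG has at least $n^2/(2k)-n/2$ edges inside clusters. The DAG $G$ has at most $dn$ edges. For $k\le n/(4d+2)$, at least $n^2/(4k)$ edges are therefore added. ∎

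**Proof of Theorem 8.2.** Start from a summary DAG with $O(d^4/\varepsilon)$ nodes and at most $\varepsilon n^2/2$ added edges. It is given by Theorem 8.1, or is $G$ itself when $n$ is small. Let $g$ be the common refinement of the two partitions of Theorem 5.1, for the uniform measure and $\gamma=\varepsilon/8$.

For every class $A$ of $g$, split the clusters according to membership in $\mathrm{An}(A)$. No edge enters $\mathrm{An}(A)$ from outside, so this preserves acyclicity. It creates no new added edges. The number of clusters is bounded in terms of $t$ and $\varepsilon$, and each $\mathrm{An}(A)$ is closed under ancestors in the new canonical DAG.

Consider distinct $x,y$ such that neither $(x,y)$ nor $(y,x)$ is unresolved for either relation. This excludes at most $\varepsilon n^2/2$ pairs.

If $x\notin\mathrm{An}(y)$, then $\mathrm{An}(g(y))$ contains $y$ but not $x$. So $x$ is not an ancestor of $y$ in the canonical DAG.

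Suppose that $x$ and $y$ have no common ancestor in $G$. Any two distinct nodes with a common ancestor, taken in increasing order, belong to $R_\to\cup R_\leftrightarrow$. Hence $\mathrm{An}(g(x))$ and $\mathrm{An}(g(y))$ are disjoint. So $x$ and $y$ have no common ancestor in the canonical DAG, which means that the empty set $d$-separates them.

The converse implications hold because the canonical DAG contains $G$. ∎
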